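\documentclass[11pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\De}{\Delta}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Ww}{\mathcal W}
\newcommand{\ii}{\textup{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pset}{\mathcal B(P,\eps,\textup{w})}
\newcommand{\Real}{\mathbb R}
\newcommand{\Complex}{\mathbb C}

\begin{document}

\title{On eigenvalue clusters of matrix polynomials\\
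and the sharp separation of singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study an arbitrary cluster of $p$ eigenvalues of a matrix
polynomial with nonsingular leading coefficient, under weighted spectral norm
perturbations that keep the cluster bounded and apart from the other
eigenvalues. Our main tool is a sharp inequality: if a function has $p$ poles
in a bounded open set and modulus at most $1$ at the boundary, then the sum of
its principal parts has modulus at most $4p$ outside the set. This gives the
best constants in theorems of Gonchar, Grigoryan and Danchenko. For matrix
functions of McMillan degree $p$, the same bound holds in the trace norm at
the outside points that the set does not surround. We deduce that a Jordan
triple determines the distance from the cluster to coalescence within a factor
$8p+2$, whatever the size, degree and conditioning of the problem. We also
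obtain nonasymptotic bounds for pseudospectral growth, an extension of
Wilkinson's distance theorem to clusters, and a sharp Elsner-like bound.
\end{abstract}

% -------------------------------------------------------
\section{Introduction}

A condition number measures the response of an eigenvalue to infinitesimal
perturbations. In order to use it, one needs to know for which finite
perturbations the first order description is valid, and how far the problem is
from one in which the eigenvalue merges with another. Multiple or close
eigenvalues have to be treated in groups, called \textit{clusters}, and both
questions then concern a whole group.

In 1972, Wilkinson \cite{Wil} showed that a simple eigenvalue of a matrix $A$
with condition number $k>1$ becomes multiple under a perturbation of norm at
most $\|A\|/\sqrt{k^2-1}$. Kahan \cite{Kah} showed that the multiplicity of a
$p$-fold eigenvalue with a large spectral projector $\Pi$ can be raised by a
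perturbation of order $\|A\|\,\|\Pi\|^{-1/p}$. For a general cluster, Demmel
\cite{Dem} estimated the distance to coalescence by means of Varah's separation
\cite{Var}. His upper and lower bounds differ by a factor of about $2\|\Pi\|$,
which is large precisely for ill-conditioned problems. Alam and Bora \cite{AB}
characterized this distance by the merging of components of pseudospectra; see
\cite{BLP} for matrix polynomials, and \cite{KK} for further lower bounds.
The growth of a component as the perturbation tends to zero is described in
\cite{BLO}. Papathanasiou and Psarrakos \cite{PP}, whose paper is our starting
point, extended this asymptotic description and Wilkinson's theorem on simple
eigenvalues to matrix polynomials.

To go beyond asymptotics, one has to compare the resolvent with the sum of its
principal parts at the cluster, on a set of uncontrolled shape. For scalar
functions, this is the problem of \textit{separation of singularities}. In
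1976, Gonchar and Grigoryan \cite{GG} bounded the holomorphic part of a
function with $p$ poles uniformly over all simply connected domains.
Grigoryan \cite{Gri} obtained a bound linear in $p$ for each smooth Jordan
domain, and Danchenko \cite{Dan} proved a linear bound with an absolute
constant for unions of bounded complementary domains of a continuum. To our
knowledge, the best constants have not been determined. The case of one pole
amounts to Koebe's one-quarter theorem, and the use of univalent functions for
simple roots goes back to Smale \cite{Sma}. With several poles, univalence is
no longer available.

In this article, we find the best constants and apply them to clusters. The
next section contains the definitions. In Section \ref{sec:parts}, we prove the
main inequality (Theorem \ref{thm:main}), for arbitrary bounded open sets and
with a trace norm version for matrix functions. In Section \ref{sec:growth},
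we bound the pseudospectrum around a cluster at every level below the distance
to coalescence. In Section \ref{sec:distance}, we extend Wilkinson's theorem
to clusters, and we estimate that distance from both sides within a factor
linear in the size of the cluster. Finally, in Section \ref{sec:elsner}, we
give a sharp Elsner-like bound for the product of the distances from an outer
point to the cluster. None of our constants depends on the size or the degree
of the matrix polynomial, and sharpness is always meant in this uniform sense.

% -------------------------------------------------------
\section{Preliminaries on matrix polynomials and clusters}\label{sec:prelim}

Throughout,
\begin{equation}\label{eq:P}
  P(\la)\,=\,A_m\la^m+\cdots+A_1\la+A_0
\end{equation}
is an $n\times n$ complex matrix polynomial with $\det A_m\ne0$, and
$\si(P)$ is the set of zeros of $\det P(\la)$. We write $\|\cdot\|$,
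$\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ for the spectral, Frobenius and trace
norms, and $dA$ for the area element.

\subsection{Jordan structure of a cluster}

A \textit{cluster} is any nonempty proper subset $\La$ of $\si(P)$. We list
its elements as $\la_1,\dots,\la_p$, repeated according to algebraic
multiplicity. A Jordan triple $(X,J,Y)$ of $P(\la)$ \cite{GLR} splits into a
part that belongs to $\La$ and a part that belongs to the other eigenvalues,
so that
\[
  P(\mu)^{-1}\,=\,X_\La(I\mu-J_\La)^{-1}Y_\La
   +\tilde X(I\mu-\tilde J)^{-1}\tilde Y .
\]
The Jordan matrix $J_\La$ is $p\times p$. We denote by $\nu\le p$ the degree
of its minimal polynomial. If $\La$ consists of one eigenvalue, then $\nu$ is
the length of its longest Jordan chain.

\subsection{Weighted perturbations and distance to coalescence}

Fix nonnegative weights $\textup{w}=\{w_0,\dots,w_m\}$ with $w_0>0$, and let
$w(\la)=\sum_jw_j\la^j$. As in \cite{BLP,PP,TH}, $\pset$ is the compact convex
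set of all
\[
  Q(\la)=P(\la)+\De(\la),\qquad \De(\la)=\sum_{j=0}^m\De_j\la^j,\qquad
  \|\De_j\|\le\eps\,w_j .
\]
The eigenvalues of these matrix polynomials fill the \textit{pseudospectrum}
\[
  \si_\eps(P)\,=\,\si(P)\cup\left\{\mu\notin\si(P):\,
     \eps\,w(|\mu|)\,\|P(\mu)^{-1}\|\ge1\right\},
\]
a closed set with finitely many connected components \cite[Theorem 12]{BLP}.
The \textit{standard problem} is the case $P(\la)=I\la-A$, $w(\la)=1$. There,
$\Pi=X_\La Y_\La$ is the spectral projector of $\La$.

Let $\Gg_\eps$ be the union of the components of $\si_\eps(P)$ that meet
$\La$. We say that $\La$ is \textit{isolated at level} $\eps$ if $\Gg_\eps$ is
bounded and $\Gg_\eps\cap\si(P)=\La$. The \textit{distance to coalescence} is
the finite positive number
\[
  d\,=\,\dist(P,\La)\,=\,\sup\{\eps>0:\ \La\text{ is isolated at level }\eps\}.
\]

If $\La$ is isolated at level $\eps$, then every neighbourhood of $\Gg_\eps$
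contains a bounded, smoothly bounded open set $\Om\supset\Gg_\eps$ with
$\overline\Om\cap\si_\eps(P)=\Gg_\eps$. We call $\Om$ an \textit{isolating
set}. It satisfies
\begin{equation}\label{eq:iso}
  \eps\,w(|\mu|)\,\|P(\mu)^{-1}\|<1\qquad(\mu\in\partial\Om).
\end{equation}
By the argument principle on $\partial\Om$, every $Q(\la)\in\pset$ has exactly
$p$ eigenvalues $\mu_1,\dots,\mu_p$ in $\Gg_\eps$, and
$\chi_Q(\la)=\prod_i(\la-\mu_i)$ depends analytically on the coefficients of
$Q(\la)$. Comparing this count at two levels gives
\begin{equation}\label{eq:nested}
  \si_\eps(P)\cap\Gg_\de\,=\,\Gg_\eps\qquad(0<\eps<\de<d).
\end{equation}

The next proposition justifies the name of $d$. It is a form of the results of
\cite{AB,BLP}, and we include a short proof that covers all weights.

\begin{proposition}\label{prop:dist}
The cluster $\La$ is isolated at level $\eps$ if and only if there is a
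factorization $\det Q(\la)=\chi_Q(\la)\,r_Q(\la)$ into polynomials without
common zeros, continuous in $Q(\la)\in\pset$, such that $\chi_Q$ is monic of
degree $p$ and $\chi_P(\la)=\prod_i(\la-\la_i)$.
\end{proposition}

\begin{proof}
Necessity was shown above. Conversely, let $S_1$ and $S_2$ be the sets of all
zeros of the polynomials $\chi_Q$ and $r_Q$, respectively. Then $S_1$ is
compact and contains $\La$, the set $S_2$ is closed and contains
$\si(P)\setminus\La$, and $S_1\cup S_2=\si_\eps(P)$. It suffices to show that
they are disjoint.

For $\mu\in\si_\eps(P)$, consider the compact set
\[
  Z=\{(Q,v):\ Q\in\pset,\ \|v\|=1,\ Q(\mu)v=0\}.
\]
The projection $(Q,v)\mapsto v$ has convex fibres. Its image is the set of
unit vectors with $\|P(\mu)v\|\le\eps\,w(|\mu|)$, which is connected, being a
sublevel set of a hermitian form on the complex unit sphere. Hence $Z$ is
connected. At each point of $Z$, exactly one of the closed conditions
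$\chi_Q(\mu)=0$ and $r_Q(\mu)=0$ holds. So the same one holds throughout $Z$,
and $\mu\notin S_1\cap S_2$.
\end{proof}

\subsection{Condition number and growth functions of a cluster}

As is usual for matrices \cite{BDM}, the \textit{condition number} of $\La$ is
that of its mean,
\[
  k(P,\La)\,=\,\lim_{\eps\to0}\,\max\left\{\frac1{p\,\eps}
   \Big|\sum_{i=1}^p(\mu_i-\la_i)\Big|:\ Q(\la)\in\pset\right\}.
\]
We have $\sum_i\mu_i=\frac1{2\pi\ii}\oint_{\partial\Om}\mu\,d\log\det Q(\mu)$.
After an integration by parts, the derivative of this sum in the direction
$\De(\la)$ is $-\tr S$, where
\begin{equation}\label{eq:S}
  S\,=\,\frac1{2\pi\ii}\oint_{\partial\Om}P(\mu)^{-1}\De(\mu)\,d\mu
   \,=\,X_\La\sum_{j=0}^mJ_\La^jY_\La\De_j .
\end{equation}
Consequently, $k(P,\La)=p^{-1}\sum_jw_j\|X_\La J_\La^jY_\La\|_{\tr}$. For a
simple eigenvalue $\la_0$, this is the condition number $k(P,\la_0)$ of
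\cite{PP,Tis}.

Let $\Ww$ be the set of scalar polynomials $q(\la)=\sum_{j=0}^mq_j\la^j$ with
$|q_j|\le w_j$. For $q\in\Ww$, partial fractions give
$q(\mu)P(\mu)^{-1}=R_q(\mu)+\tilde R_q(\mu)$, where
\[
  R_q(\mu)=X_\La q(J_\La)(I\mu-J_\La)^{-1}Y_\La,\qquad
  \tilde R_q(\mu)=q_mA_m^{-1}+\tilde Xq(\tilde J)(I\mu-\tilde J)^{-1}\tilde Y .
\]
Thus $R_q$ is the sum of the principal parts at $\La$. We define the
\textit{growth functions}
\[
  g(\mu)=\max_{q\in\Ww}\|R_q(\mu)\|\quad\text{and}\quad
  \tilde g(\mu)=\max_{q\in\Ww}\|\tilde R_q(\mu)\| .
\]
They are continuous maps from $\Complex$ to $[0,\infty]$, infinite exactly on
$\La$ and on $\si(P)\setminus\La$, respectively. Since
$\max_{q\in\Ww}|q(\mu)|=w(|\mu|)$,
\begin{equation}\label{eq:triangle}
  \left|\,w(|\mu|)\,\|P(\mu)^{-1}\|-g(\mu)\right|\,\le\,\tilde g(\mu)
  \qquad(\mu\notin\si(P)).
\end{equation}
For a simple eigenvalue, $g(\mu)=k(P,\la_0)/|\mu-\la_0|$. For the standard
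problem, $g(\mu)=\|\Pi(I\mu-A)^{-1}\|$ and
$\tilde g(\mu)=\|(I-\Pi)(I\mu-A)^{-1}\|$.

% -------------------------------------------------------
\section{Sharp separation of singularities}\label{sec:parts}

In this section, $\Om\subset\Complex$ is any bounded open set. An $n\times n$
meromorphic matrix function $M(\la)$ on $\Om$ is called \textit{admissible} if
$\limsup\|M(\la)\|\le1$ at every point of $\partial\Om$. It then has finitely
many poles, and we denote the sum of their principal parts by $M_\Om(\la)$.

The \textit{local degree} of a pole is the largest order that it has as a pole
of a minor of $M(\la)$, of any size. The \textit{(McMillan) degree} of
$M(\la)$ is the sum of the local degrees. For $n=1$, it is the number of poles
with multiplicities. If $M=Q^{-1}R$ for matrix polynomials $Q$ and $R$, then
the degree is at most the number of zeros of $\det Q$ in $\Om$. Indeed, every
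minor of $M$ is, up to sign, an $n\times n$ minor of
$[\,I\;\;M\,]=Q^{-1}[\,Q\;\;R\,]$.

We say that $M(\la)$ is \textit{strictly admissible} if the boundary bound is
less than $1$. The points where $\|M(\la)\|\ge1$, together with the poles, then
form a compact subset of $\Om$. Replacing $M$ by $cM$ and letting
$c\uparrow1$, we may assume strict admissibility in the proofs of Proposition
\ref{prop:area} and Theorem \ref{thm:main}.

At a point that is not a pole, take a singular value decomposition and set
\[
  M=\sum_{i=1}^ns_iu_iv_i^*,\qquad y_i=s_i^2,\qquad D_{ij}=u_i^*M'v_j .
\]
Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives, and let
$\phi[y_i,y_j]$ be the divided difference of a real $C^1$ function $\phi$. The
map $H\mapsto\phi(H)$ is $C^1$ on hermitian matrices, and in an eigenbasis of
$H$ its derivative is entrywise multiplication by the divided differences
\cite[Theorem V.3.3]{Bha}. In the basis $(v_i)$, the matrices $\partial(M^*M)$
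and $\bar\partial(M^*M)$ have entries $s_iD_{ij}$ and $s_j\overline{D_{ji}}$.
Therefore $\Phi=M\phi(M^*M)$ satisfies
\begin{equation}\label{eq:DK}
  u_i^*(\partial\Phi)v_j=(y\phi)[y_i,y_j]\,D_{ij},\qquad
  u_i^*(\bar\partial\Phi)v_j=s_is_j\,\phi[y_i,y_j]\,\overline{D_{ji}},
\end{equation}
where $y\phi$ stands for the function $y\mapsto y\phi(y)$.

The following lemma is a truncated matrix form of the Ahlfors--Shimizu formula,
which expresses the degree of a map as a spherical area. Combining area bounds
with the Cauchy--Green formula is a familiar technique for scalar rational
functions; see Dyn'kin \cite{Dyn}.

\begin{lemma}\label{lem:energy}
Let $M(\la)$ be strictly admissible, of degree at most $p$. Let
$\ga:[0,\infty)\to[0,1]$ be continuous, nondecreasing, zero on $[0,1]$ and
$C^1$ on $(1,\infty)$. With the convention $\ga'(1)=0$, set
\[
  b_{ij}=\ga[y_i,y_j]\quad\text{and}\quad e=2\sum_{i,j}b_{ij}|D_{ij}|^2 .
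\]
Then $\int_\Om e\,dA\le2\pi p$.
\end{lemma}

\begin{proof}
Suppose first that $\ga$ is $C^1$ and equals a constant $a\le1$ for large $y$.
Let $\psi(y)=\int_0^y\ga(t)\,dt/(2t)$ and $\Psi=\tr\psi(M^*M)$. The function
$\Psi$ has compact support in $\Om$. Away from the poles,
$\bar\partial\Psi=\tr\big((M')^*M\psi'(M^*M)\big)$. Since $y\psi'=\ga/2$, the
first formula in (\ref{eq:DK}) yields
$\nabla^2\Psi=4\partial\bar\partial\Psi=e\ge0$.

Next, $\Psi=a\sum_i\log^+s_i+O(1)$. The sum $\sum_i\log^+s_i$ is the logarithm
of the largest of $1,s_1,s_1s_2,\dots,s_1\cdots s_n$, and these are the norms
of the compound matrices of $M$. Hence, near a pole $\la_0$ of local degree
$p_0$, the function $\Psi+a\,p_0\log|\la-\la_0|$ is bounded. It is subharmonic
in a punctured neighbourhood, so it extends to a bounded subharmonic function,
whose Riesz measure has no atom at $\la_0$. The distributional Laplacian of
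$\Psi$ is therefore $e\,dA$ minus a point mass $2\pi a\,p_0$ at each pole. Its
total mass is zero, and thus $\int_\Om e\,dA\le2\pi ap$.

In general, multiply $\ga'$ by continuous cutoff functions with compact
support in $(1,\infty)$ that increase to $1$, and integrate. The corresponding
functions $e$ increase to the given one, and monotone convergence completes
the proof.
\end{proof}

\begin{proposition}\label{prop:area}
Let $M(\la)$ be admissible, of degree at most $p$, and let $S$ be the sum of
its residues. Then
$\pi\|S\|_F^2\le p\,\area\{\la\in\Om:\|M(\la)\|>1\}$.
\end{proposition}

\begin{proof}
Let $V$ be the set in the statement. Choose a $C^1$ function $\ga$ as in Lemma
\ref{lem:energy}, with $\ga'(y)\le y^{-2}$ and $\ga(y)=a$ for large $y$. Here
$a<1$ may be arbitrarily close to $1$. The function $F=M(aI-\ga(M^*M))$ is
bounded, and it equals $aM$ near $\partial\Om$. Since $y_iy_jb_{ij}\le1$,
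(\ref{eq:DK}) gives $\|\bar\partial F\|_F^2\le e/2$, and $\bar\partial F=0$
outside $V$.

Apply Green's formula to a smoothly bounded open set that contains
$\overline V$ and has its closure in $\Om$, with small discs around the poles
removed. As $F$ is bounded, the small circles contribute nothing in the limit.
Hence $\int_V\bar\partial F\,dA=\pi aS$. By the Cauchy--Schwarz inequality and
Lemma \ref{lem:energy}, $\pi^2a^2\|S\|_F^2\le\pi p\,\area V$. It remains to let
$a\to1$.
\end{proof}

We now come to the main result. Neither the shape nor the size of $\Om$ enters
its constants.

\begin{theorem}\label{thm:main}
Let $\Om\subset\Complex$ be a bounded open set, and let $M(\la)$ be an
admissible $n\times n$ matrix function on $\Om$, of degree at most $p$.
\begin{itemize}
\item[(i)] If $\mu\notin\Om$ and $\Om$ contains no circle centered at $\mu$,
then $\|M_\Om(\mu)\|_{\tr}\le4p$.
\item[(ii)] If $n=1$, then $|M_\Om(\mu)|\le4p$ for every $\mu\notin\Om$, and
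$|M-M_\Om|\le4p+1$ in $\Om$.
\end{itemize}
For every $p\ge1$, these constants are best possible, even for $n=1$ and
Jordan domains.
\end{theorem}

\begin{proof}
Let $\mu\notin\Om$. We use the coordinate
$\zeta=\log(\la-\mu)=\rho+\ii\theta$ on the cylinder
$\Real\times(\Real/2\pi\mathbb Z)$. In Steps 1--3, the symbols $M'$,
$\partial$, $\bar\partial$ and $dA$ refer to $\zeta$. The measure $e\,dA$ is
conformally invariant, so Lemma \ref{lem:energy} is unchanged. We apply it to
\[
  \ga(y)=\max\left\{0,\frac{y-1}{y+1}\right\},
\]
and we write $\ga_i=\ga(y_i)$. Since $0\le\ga'(y)\le2/(1+y)^2$,
\begin{equation}\label{eq:b}
  0\,\le\,b_{ij}\,\le\,\frac2{(1+y_i)(1+y_j)}\,\le\,\frac2{(1+s_is_j)^2}.
\end{equation}

\medskip\noindent\textit{Step 1: an integral formula.}
The functions $\phi_1(y)=1-\ga(y)^2$ and $\phi_2(y)=\ga(y)^2/y$ are $C^1$. Put
\[
  F=M\phi_1(M^*M),\qquad G=M\phi_2(M^*M),\qquad T=\partial G-\bar\partial F .
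\]
Both $F$ and $G$ are bounded, and $F=M$, $G=0$ near $\partial\Om$. The divided
difference of $\ga^2$ is $(\ga_i+\ga_j)b_{ij}$. Hence (\ref{eq:DK}) gives
\begin{equation}\label{eq:T}
  u_i^*Tv_j=(\ga_i+\ga_j)W_{ij},\qquad\text{where}\quad
  W_{ij}=b_{ij}\left(D_{ij}+s_is_j\overline{D_{ji}}\right).
\end{equation}
By (\ref{eq:b}), $T=O(\sqrt e\,)$. As $T$ has compact support, it is
integrable. We use Green's formula as in the previous proof, and denote the
outer contour by $\Gamma$. The term $\partial G$ contributes zero, and we get
\begin{equation}\label{eq:rep}
  \int T\,dA\,=\,-\frac1{2\ii}\oint_\Gamma M\,d\zeta
  \,=\,\frac1{2\ii}\oint_\Gamma\frac{M(\la)}{\mu-\la}\,d\la
  \,=\,\pi M_\Om(\mu).
\end{equation}

\medskip\noindent\textit{Step 2: a pointwise inequality.}
Let $h=(\sum_i\ga_i^2)^{1/2}$, and extend $h$, $T$ and $e$ by zero outside
$\Om$. Away from the poles, $h^2=\tr\ga(M^*M)^2$ is $C^1$. We claim that,
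wherever $h>0$,
\begin{equation}\label{eq:point}
  \|W\|_F^2+h_\theta^2\,\le\,e ,
\end{equation}
where the subscript denotes differentiation in $\theta$. Indeed,
$M_\theta=\ii M'$, so $v_i^*(M^*M)_\theta v_i=-2s_i\im D_{ii}$. Thus
$h\,h_\theta=-2\sum_i\ga_ib_{ii}s_i\im D_{ii}$, and the Cauchy--Schwarz
inequality gives
\[
  h_\theta^2\,\le\,\sum_i4\,b_{ii}^2\,y_i\,(\im D_{ii})^2 .
\]
For the diagonal entries of $W$, (\ref{eq:b}) yields
\[
  |W_{ii}|^2+4\,b_{ii}^2\,y_i\,(\im D_{ii})^2
  \,=\,b_{ii}^2(1+y_i)^2|D_{ii}|^2\,\le\,2b_{ii}|D_{ii}|^2 .
\]
For $i\ne j$, the vector $(W_{ij},\overline{W_{ji}})$ is the image of
$(D_{ij},\overline{D_{ji}})$ under a $2\times2$ matrix of norm
$b_{ij}(1+s_is_j)$. By (\ref{eq:b}) again,
\[
  |W_{ij}|^2+|W_{ji}|^2\,\le\,2b_{ij}\left(|D_{ij}|^2+|D_{ji}|^2\right).
\]
Adding these inequalities proves (\ref{eq:point}).

By (\ref{eq:T}), $T$ is unitarily equivalent to
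$\diag\{\ga_i\}W+W\diag\{\ga_i\}$. So $T=0$ where $h=0$, and where $h>0$,
\begin{equation}\label{eq:Tbound}
  \|T\|_{\tr}\,\le\,2h\|W\|_F\,\le\,\tfrac12h^2+2\|W\|_F^2
  \,\le\,2e+\tfrac12\left(h^2-4h_\theta^2\right).
\end{equation}

\medskip\noindent\textit{Step 3: integration over circles.}
Fix a circle $\rho=\mathrm{const}$ that contains no pole. Suppose that $h$
vanishes somewhere on it, as it must under the hypothesis of (i). Then
$\{h>0\}$ is a disjoint union of open arcs of length at most $2\pi$. On each
arc, $h$ has a bounded derivative and vanishes at the ends, so Wirtinger's
inequality gives $\int h^2\,d\theta\le4\int h_\theta^2\,d\theta$. It follows
from (\ref{eq:Tbound}) that
\begin{equation}\label{eq:circle}
  \left\|\int_0^{2\pi}T\,d\theta\right\|_{\tr}\le\,2\int_0^{2\pi}e\,d\theta .
\end{equation}

Suppose next that $n=1$ and that the minimum $h_0$ of $h$ on the circle is
positive. Set $N=2M/(1+|M|^2)$. Then
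\[
  N_\theta=\frac{2\ii\,(M'+M^2\overline{M'})}{(1+|M|^2)^2},\qquad
  |N_\theta|=|W|,\qquad T=-2\ii\,hN_\theta .
\]
Since $N$ is periodic in $\theta$, the integral of $T$ does not change when
$h$ is replaced by $h-h_0$ in the last expression. The function $h-h_0$
vanishes somewhere and satisfies (\ref{eq:point}). The preceding argument
therefore gives (\ref{eq:circle}) again.

In both (i) and (ii), we may now integrate (\ref{eq:circle}) in $\rho$. By
(\ref{eq:rep}) and Lemma \ref{lem:energy},
\[
  \pi\,\|M_\Om(\mu)\|_{\tr}\,\le\,2\int e\,dA\,\le\,4\pi p .
\]
For $n=1$, the function $M-M_\Om$ is holomorphic in $\Om$, and the upper limit
of its modulus on $\partial\Om$ is at most $1+4p$. The maximum principle
completes the proof of (ii).

\medskip\noindent\textit{Step 4: sharpness.}
Fix $0<r<1$ and $L>(1+r)^4/(1-r)^4$, and define
\begin{equation}\label{eq:phi}
  \varphi_i(t)=L^i\left(\frac{1+rt}{1-rt}\right)^2,\qquad
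  E_i=\{\varphi_i(t):|t|\le1\}\qquad(i=1,\dots,p).
\end{equation}
Each $\varphi_i$ is univalent for $|t|<1/r$, and
$\varphi_i'(0)/\varphi_i(0)=4r$. The sets $E_i$ are closed Jordan regions that
lie in disjoint annuli, and $E_i\cap\Real=\varphi_i([-1,1])\subset(0,\infty)$.
Hence $E=[0,\varphi_p(1)]\cup E_1\cup\dots\cup E_p$ is a connected compact set
with connected complement.

Define $\tau=\varphi_i^{-1}$ on $E_i$, and extend $\tau$ continuously to $E$
with $|\tau|=1$ on the joining segments and $\tau(0)=1$. By Mergelyan's
theorem, there are polynomials $\tau_l\to\tau$ uniformly on $E$. For large
$l$, the function $M_l=1/\tau_l$ has exactly $p$ poles in $E$, one inside each
$E_i$. Take a Jordan domain $\Om_l\supset E$, bounded by a level curve of the
exterior conformal map of $E$, so close to $E$ that it contains no further
pole and $|M_l|\le1+o(1)$ on its boundary. Then
\[
  M_l(0)-(M_l)_{\Om_l}(0)\,\longrightarrow\,
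  1+\sum_{i=1}^p\frac{\varphi_i'(0)}{\varphi_i(0)}\,=\,1+4rp .
\]
As $r$ is arbitrary, $4p+1$ cannot be reduced for Jordan domains. By the
maximum principle argument above, neither can $4p$. Finally, a Jordan domain
contains no circle centered outside it, so (i) is also sharp.
\end{proof}

% -------------------------------------------------------
\section{Condition numbers of clusters and pseudospectral growth}
\label{sec:growth}

We return to a matrix polynomial $P(\la)$ as in (\ref{eq:P}) and a cluster
$\La$, with $p$, $\nu$ and $d$ as in Section \ref{sec:prelim}. Around a simple
eigenvalue, $\Gg_\eps$ is asymptotically a disc of radius $k(P,\la_0)\,\eps$
\cite{PP}. In terms of area, this prediction is a lower bound for every
cluster and at every level below $d$.

\begin{theorem}\label{thm:area}
If $\,0<\eps<d$, then $\,\area\Gg_\eps\ge\pi\,k(P,\La)^2\eps^2$.
\end{theorem}

\begin{proof}
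Choose $\De(\la)$ with $\|\De_j\|\le\eps w_j$ such that the matrix $S$ in
(\ref{eq:S}) has $|\tr S|=p\,k(P,\La)\,\eps$. By (\ref{eq:iso}), the function
$M=P^{-1}\De$ is admissible on an isolating set $\Om$. Its degree is at most
$p$, and the points of $\Om$ where $\|M\|>1$ lie in $\Gg_\eps$. The rank of $S$
is at most $p$, so Proposition \ref{prop:area} gives
$\pi|\tr S|^2\le\pi p\,\|S\|_F^2\le p^2\area\Gg_\eps$.
\end{proof}

Equality holds in the standard problem when $A$ is normal and $\La$ is one
eigenvalue of any multiplicity. The next theorem locates $\Gg_\eps$ between
two superlevel sets of $g$, a function of the Jordan data of the cluster alone.

\begin{theorem}\label{thm:growth}
If $\,0<\eps<d$, then
\begin{equation}\label{eq:gbounds}
  g(\mu)\le\frac{4\nu}{\eps}\quad\text{for }\mu\notin\Gg_\eps,
  \qquad
  \tilde g(\mu)\le\frac{4\nu+1}{d}\quad\text{for }\mu\in\Gg_\eps ,
\end{equation}
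and
\begin{equation}\label{eq:incl}
  \left\{\mu:\,g(\mu)\ge\frac1\eps+\frac{4\nu+1}d\right\}
  \,\subseteq\,\Gg_\eps\,\subseteq\,
  \left\{\mu:\,g(\mu)\ge\frac1\eps-\frac{4\nu+1}d\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Om$ be an isolating set at a level $\de<d$, let $q\in\Ww$, and let $u,v$
be unit vectors. By (\ref{eq:iso}), the scalar function
$\de\,q(\la)\,u^*P(\la)^{-1}v$ is admissible on $\Om$. It has at most $\nu$
poles there, and the sum of its principal parts is $\de\,u^*R_q(\la)v$. We
apply Theorem \ref{thm:main}\,(ii) and maximize over $q,u,v$. This gives
$g\le4\nu/\de$ outside $\Om$ and $\tilde g\le(4\nu+1)/\de$ in $\Om$. For the
first bound in (\ref{eq:gbounds}), take $\de=\eps$ and choose $\Om$ with
$\mu\notin\Om$. For the second, let $\de\uparrow d$.

The right inclusion in (\ref{eq:incl}) now follows from (\ref{eq:triangle}).
If $\mu$ belongs to the set on the left, then $g(\mu)>4\nu/\de$ for some
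$\de\in(\eps,d)$. Hence $\mu\in\Gg_\de$ and $\tilde g(\mu)\le(4\nu+1)/d$. By
(\ref{eq:triangle}), $\mu\in\si_\eps(P)$, and by (\ref{eq:nested}),
$\mu\in\Gg_\eps$.
\end{proof}

For the standard problem, the first bound says that
$\|\Pi(I\mu-A)^{-1}\|\le4\nu/\eps$ outside $\Gg_\eps$, however large $\|\Pi\|$
may be.

Suppose now that $\La=\{\la_0\}$, and define
\[
  k_j=\max_{q\in\Ww}\left\|X_\La\,q(J_\La)\,(J_\La-I\la_0)^{j-1}Y_\La\right\|
  \qquad(j=1,\dots,\nu).
\]
The last of these numbers is the condition number $\hat k(P,\la_0)$ of
\cite{PP}, where it is shown that $\Gg_\eps$ is asymptotically a disc of
radius $(k_\nu\eps)^{1/\nu}$. Taken together, they determine the radius within
absolute constants on an explicit range of $\eps$.

\begin{corollary}\label{cor:radius}
Let $\La=\{\la_0\}$ and $0<\eps\le d/(8\nu+2)$, and put
$\varrho=\max_j(k_j\eps)^{1/j}$. Then
\[
  \tfrac23\,\varrho\,\le\,\max_{\mu\in\Gg_\eps}|\mu-\la_0|\,\le\,3\varrho .
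\]
\end{corollary}

\begin{proof}
By (\ref{eq:incl}), $\eps g\ge1/2$ on $\Gg_\eps$ and $\eps g<3/2$ outside it.
The matrices in the definition of $k_j$ are the coefficients of
$(\mu-\la_0)^{-j}$ in $R_q(\mu)$. If $|\mu-\la_0|\ge3\varrho$, then
$\eps g(\mu)\le\sum_{j=1}^\nu3^{-j}<1/2$, and so $\mu\notin\Gg_\eps$. If $s$
exceeds the maximum in the statement, then Cauchy's estimate on the circle
$|\mu-\la_0|=s$ gives $k_j\eps\le\frac32s^j$ for all $j$. Hence
$\varrho\le\frac32s$.
\end{proof}

The constant $4\nu$ in (\ref{eq:gbounds}) is sharp. To see this, consider the
sets $E_i$ in (\ref{eq:phi}). By Runge's theorem, there are scalar polynomials
$P_l(\la)$ such that
\begin{equation}\label{eq:example}
  P_l(0)=0\quad\text{and}\quad P_l\to\varphi_i^{-1}\ \text{ uniformly near }E_i
  \quad(i=1,\dots,p).
\end{equation}
Take $w(\la)=1$. For large $l$, the polynomial $P_l(\la)$ has one simple zero
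$\la_i$ in each $E_i$, and these zeros form a cluster with $\nu=p$. For fixed
$\eps<1$ and large $l$, we have $|P_l|>\eps$ on each $\partial E_i$. Therefore
$\Gg_\eps\subset E_1\cup\dots\cup E_p$ and $\liminf_l d\ge1$, while
\[
  g(0)=\left|\sum_{i=1}^p\frac1{\la_iP_l'(\la_i)}\right|
  \,\longrightarrow\,4rp .
\]
Both $r$ and $\eps$ can be taken arbitrarily close to $1$.

The example carries over to matrices. Let $c$ be the leading coefficient and
$m$ the degree of $P_l(\la)$. Let $C$ be its companion matrix, with the
coefficients in the last row, so that the $(1,m)$ entry of $(I\mu-C)^{-1}$ is
$c/P_l(\mu)$. Put $A=BCB^{-1}$ with $B=\diag\{s,1,\dots,1,s^{-1}\}$. As
$s\to\infty$, the matrix $(cs^2)^{-1}(I\mu-A)^{-1}$ tends to
$P_l(\mu)^{-1}e_1e_m^T$ locally uniformly off the spectrum, and the principal
parts converge as well. Thus $4\nu$ is also sharp for the standard problem.

% -------------------------------------------------------
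\section{Distance from a given cluster to coalescence}\label{sec:distance}

We first show that an ill-conditioned cluster is close to coalescence. The
bound decays like the reciprocal of the condition number, as Wilkinson's does,
and its constant does not depend on $p$.

\begin{corollary}\label{cor:wil}
\textup{(i)} Suppose that $\si_{\eps_0}(P)$ lies in a disc of radius
$\varrho_0$, for some $\eps_0>0$. If $k(P,\La)>\varrho_0/\eps_0$, then
$\dist(P,\La)\le\varrho_0/k(P,\La)$.

\smallskip\noindent
\textup{(ii)} For the standard problem, let $\kappa=\|\Pi\|_F/\sqrt p$, so
that $\kappa\ge k(P,\La)$. If $\kappa>1$, then
\[
  \dist(P,\La)\,\le\,\frac{\|A\|}{\kappa-1}.
\]
\end{corollary}

\begin{proof}
(i) For $\eps<\min\{d,\eps_0\}$, Theorem \ref{thm:area} gives
$k(P,\La)\,\eps\le\varrho_0$. Hence
$\min\{d,\eps_0\}\le\varrho_0/k(P,\La)<\eps_0$.

(ii) Since $\Pi$ has rank $p$, we have $k(P,\La)=\|\Pi\|_{\tr}/p\le\kappa$.
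For $\eps<d$, apply Proposition \ref{prop:area} to $\eps(I\la-A)^{-1}$ on an
isolating set. It yields
$\pi\kappa^2\eps^2\le\area\Gg_\eps\le\pi(\|A\|+\eps)^2$. Now let
$\eps\uparrow d$.
\end{proof}

A cluster can be well conditioned and still close to coalescence, as happens
for a normal matrix with a small spectral gap. A two-sided estimate must
therefore involve the other eigenvalues. We define
\[
  K(P,\La)\,=\,\sup_{\mu\in\Complex}\,\min\{g(\mu),\tilde g(\mu)\} .
\]
Like Varah's separation, this quantity is an extremum over one complex
variable, and it requires no information on connected components.

\begin{theorem}\label{thm:dist}
For every matrix polynomial $P(\la)$ as in (\ref{eq:P}) and every cluster
$\La$,
\[
  \frac1{2\,K(P,\La)}\,\le\,\dist(P,\La)\,\le\,\frac{4\nu+1}{K(P,\La)} .
\]
Moreover, $g(\mu)\dist(P,\La)\le4\nu$ for every $\mu\in\si(P)\setminus\La$.
The constants $1/2$ and $4\nu$ are best possible, and $4\nu+1$ cannot be
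replaced by a number less than $4\nu$.
\end{theorem}

\begin{proof}
Write $K=K(P,\La)$. For $\eps<d$, (\ref{eq:gbounds}) shows that
$\min\{g,\tilde g\}\le(4\nu+1)/\eps$ on all of $\Complex$, and that
$g\le4\nu/\eps$ on $\si(P)\setminus\La$. Letting $\eps\uparrow d$ gives both
upper bounds.

For the lower bound, note that $K>0$, since $g$ and $\tilde g$ have only
finitely many zeros. The open set $O=\{\mu:g(\mu)>K\}$ contains $\La$, and it
is bounded because $g$ vanishes at infinity. By the definition of $K$, we have
$\tilde g\le K$ on $O$, and hence on $\overline O$. In particular,
$\overline O$ contains no eigenvalue outside $\La$. On $\partial O$ we have
$g=K$, so (\ref{eq:triangle}) gives $w(|\mu|)\|P(\mu)^{-1}\|\le2K$ there. If
$\eps<1/(2K)$, then $\si_\eps(P)$ does not meet $\partial O$, and thus
$\Gg_\eps\subset O$. This proves $d\ge1/(2K)$.

For the polynomials (\ref{eq:example}), the origin is an eigenvalue outside
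$\La$. Hence $K\ge g(0)$, and $\liminf_l g(0)\,d\ge4r\nu$ with $r<1$ arbitrary.
This proves the assertions on $4\nu$ and $4\nu+1$. The constant $1/2$ is
attained in the example below.
\end{proof}

Consider the scalar polynomial $P(\la)=\la^p(\la-1)$, with $w(\la)=1$ and
$\La=\{0\}$. The two components of the pseudospectrum meet at the critical
point $p/(p+1)$, so $d=p^p/(p+1)^{p+1}$. The growth functions are
\[
  g(\mu)=|\mu^{-1}+\dots+\mu^{-p}|\quad\text{and}\quad
  \tilde g(\mu)=|\mu-1|^{-1} .
\]
Put $s=1-2^{-1/p}$. Then $g\le1/s$ for $|\mu-1|\le s$ and $\tilde g<1/s$
elsewhere, while both functions equal $1/s$ at $\mu=1-s$. Hence $K=1/s$. For
$p=1$, the lower bound $1/(2K)$ and the distance $d$ are both $1/4$. For $p=2$
they are $0.1464$ and $0.1481$, and for $p=10$ they are $0.0335$ and $0.0350$.

% -------------------------------------------------------
\section{An Elsner-like bound for clusters}\label{sec:elsner}

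Elsner's method \cite{Els}, which is applied to matrix polynomials in
\cite{PP}, estimates the product of the distances from a point to all the
eigenvalues by means of a determinant. We estimate the corresponding product
for one cluster. The perturbation may have any rank, and this is where the
trace norm in Theorem \ref{thm:main} is needed.

\begin{theorem}\label{thm:elsner}
Let $0<\eps<\de<\dist(P,\La)$, let $Q(\la)\in\pset$, and let
$\mu_1,\dots,\mu_p$ be the eigenvalues of $Q(\la)$ in $\Gg_\eps$. For every
$\mu$ in the unbounded component of $\Complex\setminus\Gg_\de$,
\[
  \left(\frac{\de-\eps}{\de+\eps}\right)^{2}\,\le\,
  \left(\prod_{i=1}^p\frac{|\mu-\mu_i|}{|\mu-\la_i|}\right)^{1/p}\le\,
  \left(\frac{\de+\eps}{\de-\eps}\right)^{2}.
\]
Both bounds are best possible for every $p$ and every value of $\eps/\de$.
\end{theorem}

\begin{proof}
Join $\mu$ to infinity by a path outside $\Gg_\de$, and choose an isolating
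set $\Om$ at level $\de$ that misses this path. Then $\Om$ contains no circle
centered at $\mu$. For $|t|<1$, set
\[
  \De=\frac\de\eps\,(Q-P),\qquad Q_t=P+t\De,\qquad
  M_t=Q_t^{-1}(\De+\bar tP)=\bar tI+(1-|t|^2)\,Q_t^{-1}\De .
\]
On $\partial\Om$, the matrix $M_0=P^{-1}\De$ is a contraction by
(\ref{eq:iso}). So is $M_t=(M_0+\bar tI)(I+tM_0)^{-1}$, because
\[
  \|(I+tM_0)v\|^2-\|(M_0+\bar tI)v\|^2=(1-|t|^2)\left(\|v\|^2-\|M_0v\|^2\right).
\]
Thus $M_t$ is admissible on $\Om$. Its degree is at most $p$, the number of
zeros of $\det Q_t$ in $\Om$.

Write $\det Q_t=\chi_t\,r_t$, where $\chi_t$ is the monic polynomial with
these $p$ zeros. With a dot for the derivative in $t$, Jacobi's formula reads
\[
  \tr\left(Q_t^{-1}\De\right)=\frac{\dot\chi_t}{\chi_t}+\frac{\dot r_t}{r_t}.
\]
The second term is holomorphic in $\Om$. The first is a rational function that
vanishes at infinity and has all its poles in $\Om$, so it is the sum of the
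principal parts. By Theorem \ref{thm:main}\,(i),
\[
  (1-|t|^2)\left|\frac{\dot\chi_t(\mu)}{\chi_t(\mu)}\right|
  \,=\,\left|\tr\,(M_t)_\Om(\mu)\right|\,\le\,4p .
\]
Integrating over $0\le t\le\eps/\de$, we obtain
\[
  \left|\,\log\left|\frac{\chi_Q(\mu)}{\chi_P(\mu)}\right|\,\right|
  \,\le\,2p\,\log\frac{\de+\eps}{\de-\eps},
\]
which is the stated inequality.

For sharpness, take the polynomials (\ref{eq:example}), levels $\eps<\de<1$,
the point $\mu=0$ and $Q=P_l\mp\eps$. The sets $E_i$ miss $(-\infty,0]$, so the
hypotheses hold for large $l$. The perturbed eigenvalues tend to
$\varphi_i(\pm\eps)$, and the middle term of the inequality tends to
$(1\pm r\eps)^2/(1\mp r\eps)^2$. It remains to let $r$ and $\de$ tend to $1$
with $\eps/\de$ fixed.
\end{proof}

An individual eigenvalue of the cluster may move by an amount of order
$\eps^{1/p}$. Theorem \ref{thm:elsner} shows that the geometric mean of the
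distances to $\mu$ changes by a relative amount of at most
$4\eps\de/(\de-\eps)^2$, regardless of the Jordan structure and of the
condition numbers.

% -------------------------------------------------------
\end{document}
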